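\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}

\title{Crystallographic phase retrieval without generic bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of a vector in $\R^N$ from its power spectrum when the vector is sparse in a prescribed orthonormal basis. Edidin and Suresh showed that sparsity $\sim\! N/2$ suffices when the basis is generic. We prove that the same optimal threshold holds, for a random support and generic coefficients, in every basis that satisfies three delocalization conditions. These bases include all Daubechies wavelet bases, block transforms and the standard basis. In particular, a generic combination of a random $49\%$ of the Daubechies wavelets is, with probability tending to one, determined by its power spectrum among all equally sparse vectors, up to sign, shift and reflection.
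\end{abstract}

\section{Introduction}
A diffraction experiment measures the power spectrum $|\hat x|^2$ of a periodic signal $x\in\R^N$, where $\hat x$ is the unitary discrete Fourier transform. This gives $\lfloor N/2\rfloor+1$ numbers, so a signal with more free coefficients than that cannot be recovered. Edidin and Suresh \cite{ES} proved that this count is the only obstruction when the signal is sparse in a generic basis: if $M\le\lfloor N/2\rfloor$, a generic $M$-sparse vector is determined up to sign. Their proof varies the basis and therefore applies to no particular one. They point out that it gives no way to recognize a good basis, and they name wavelets as the model that genericity is meant to imitate.

The goal of this paper is to replace genericity of the basis by concrete properties of its Fourier transform, while keeping the threshold $N/2$. The randomness moves from the basis to the support of the signal. In linear compressed sensing a similar role is played by incoherence \cite{CR}.

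\subsection{Statement of the main result}
Let $\V=\{v_1,\dots,v_N\}$ be an orthonormal basis of $\R^N$, and write $L_S=\Span(v_i\mid i\in S)$. A vector is {\em $M$-sparse} if it lies in some $L_S$ with $|S|=M$. All statements concern a sequence of bases with $N\to\infty$, and {\em with high probability} means with probability tending to one.

Fix $\eps>0$. A {\em random support} $S$ contains each index $i$ independently with probability $p_i$, where the $p_i\in[\eps,1-\eps]$ are arbitrary. If $\V$ contains a constant vector, we never put it in the support, since the sign of its coefficient cannot be recovered. Our sparsity condition is
\begin{equation}\label{eq.density}
\sum_i p_i\,|\hat v_i(k)|^2\le \tfrac12-\eps\qquad\text{for all }k\neq0 .
\end{equation}
Since $\sum_i|\hat v_i(k)|^2=1$, it holds whenever all $p_i\le\frac12-\eps$.

Decompose $\R^N=\bigoplus_{0\le k\le N/2}V_k$, where $V_k$ consists of the sinusoids of frequency $k$, and let $x_k$ be the component of $x$ in $V_k$. The group $G=\prod_k O(V_k)$ preserves power spectra. Let $\phi_i(k)$ be an argument of $\hat v_i(k)$.

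\begin{definition}\label{def.diffuse}
The basis $\V$ is {\em diffuse} if the following hold for some constant $0<c\le0.01$ and some $\kappa=N^{-o(1)}$.
\begin{itemize}
\item[(H1)] There is a set $\Phi$ containing all but $O(N^{1-c})$ of the frequencies $0<k<N/2$ such that $|\hat v_i(k)|\le N^{-0.49}$ for all $i$ and all $k\in\Phi$.
\item[(H2)] There is a set $A$ of at least $N^{0.99}$ indices such that each $i\in A$ has $|\hat v_i(k)|\ge N^{-0.51}$ for all but $O(N^{1-c})$ values of $k$, and
$$\sum_{k\in\Z_N}\cos 2(\phi_i(k)-\phi_j(k))=O(N^{1-c})\qquad\text{for distinct } i,j\in A.$$
\item[(H3)] If all $p_i$ equal a fixed $\delta<1$, then with high probability every non-zero $x\in L_S\otimes\C$ has $x_k\ne0$ for at least $2\kappa N$ values of $k$.
\end{itemize}
\end{definition}

None of these conditions refers to phase retrieval. Conditions (H1) and (H3) both follow from ordinary incoherence, $\max|\hat v_i(k)|\le N^{-1/2+o(1)}$ (Proposition \ref{prop.examples}). We state them separately because wavelets are not incoherent at low frequencies.

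\begin{theorem}\label{thm.main}
Let $\V$ be diffuse and let $S$ be a random support satisfying \eqref{eq.density}. With high probability, the following hold for a generic $x\in L_S$.
\begin{itemize}
\item[(i)] The only vectors in $L_S$ with the power spectrum of $x$ are $\pm x$.
\item[(ii)] Every $|S|$-sparse vector with the power spectrum of $x$ equals $gx$ for some $g\in G$ which maps $L_S$ onto a subspace $L_{S'}$ and maps all but $o(N)$ of the basis vectors to basis vectors, up to sign.
\end{itemize}
\end{theorem}

Thus the only ambiguities are near-symmetries of the basis. For the following bases they are the trivial ones.

\begin{theorem}\label{thm.wavelet}
Let $\V$ be the periodic Daubechies wavelet basis with a fixed number $\nu\ge1$ of vanishing moments ($N$ a power of two), or the standard basis ($N$ arbitrary). Let $S$ be a random support satisfying \eqref{eq.density}. With high probability, a generic $x\in L_S$ is determined by its power spectrum among all $|S|$-sparse vectors, up to sign, cyclic shift and reflection.
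\end{theorem}

\begin{remark}
The constant $\frac12$ is optimal for every basis. If all $p_i=\delta>\frac12$, then $|S|>N/2+1$ with high probability, and a generic $x\in L_S$ shares its power spectrum with a continuum of vectors in $L_S$.

Incoherence alone does not imply Theorem \ref{thm.main}(i). In the basis of even and odd combinations of the standard vectors $e_t$ and $e_{-t}$, reflection preserves every $L_S$. Part (ii) allows exceptional basis vectors because a map need only respect the support. For example, the shift by $N/4$ permutes all wavelets outside the two coarsest levels, and $S$ avoids those levels with probability bounded away from zero.
\end{remark}

\subsubsection{Comparison with earlier bounds}
The theorem of \cite{ES} was extended to semi-algebraic priors and to second moments over compact groups in \cite{BDES1,BDES2}, and stability was studied in \cite{ABDE}. The uniqueness theorems there again move the prior by a generic linear or orthogonal transformation.

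For the standard basis, Bendory and Edidin \cite{BE} conjectured generic uniqueness up to sparsity $N/2$, under a condition on the difference set of the support. Ghosh and Rigollet \cite{GR} obtained local uniqueness for collision-free signals and for symmetric signals of sparsity $O(N/\log^5N)$; see \cite{ZZ} for recent work on stability. In the standard basis \eqref{eq.density} only says that the expected size of $S$ is at most $(\frac12-\eps)N$. Theorem \ref{thm.wavelet} therefore applies to an {\em arbitrary} set of density bounded below $\frac12$, once the membership of each point has been flipped with a small constant probability. We know of no earlier uniqueness theorem for the periodic power spectrum at linear sparsity in a wavelet basis.

\subsection{Physical motivation}
A molecular density is sparse in a basis chosen by the scientist. Wavelet sparsity, for instance, is the prior used for cryo-EM reconstruction from second moments in \cite{BKKMS}. The significant coefficients of a molecule are not uniformly spread: they cluster inside its envelope and are more frequent at coarse scales. This is why we allow the $p_i$ to vary. Condition \eqref{eq.density} asks that each pair of frequencies $\pm k$, which supplies one measurement, carry less than one unknown on average.

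\subsection{Method of proof}
Section \ref{sec.reduction} reduces uniqueness to two rank conditions on $L_S$. The first is a form of the stress criterion from rigidity theory \cite{Con,GHT}. The second handles all competing supports at once, by the Noether--Fano method of birational geometry \cite{KSC}. A related linearity theorem for unlabeled distances is proved in \cite{GTT}.

The first condition must hold for a family of planes whose dimension is proportional to $N$. The main step, in Section \ref{sec.planes}, confines the planes that could violate it to a subspace of dimension about $N^{0.15}$, after which a leave-one-out argument applies. We bound ranks by rescaling and then estimating Frobenius norms, following \cite{Bar,For,BDWY}. Section \ref{sec.supports} treats the competing supports, using a fingerprint argument in the style of \cite{KW}. Section \ref{sec.wavelets} treats the examples.

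\section{Background}
From now on subspaces are complexified unless we call them real. The dot product is extended bilinearly, and we set
$$B(x,y)=(x_k\cdot y_k)_k,\qquad q(x)=B(x,x).$$
The $k$-th entry of $q(x)$ is a fixed positive multiple of $\hat x(k)\hat x(-k)$, so on real vectors $q$ is equivalent to the power spectrum. For subspaces $Y,Y'$ we write $B(Y,Y')$ for the span of the vectors $B(y,y')$. A property is {\em generic} if it holds on a non-empty Zariski open set. We use the following known facts.

\begin{lemma}[cf.\ \cite{Fla}]\label{lem.maxrank}
If $f$ has maximal rank in a linear space of linear maps, then $f'(\ker f)\subset\operatorname{im}f$ for every $f'$ in the space.
\end{lemma}
Indeed, otherwise $f+tf'$ would have larger rank for small $t\ne0$.

\begin{proposition}[Kolmogorov--Rogozin \cite{Rog}]\label{prop.LO}
Let $s_i$ be independent Bernoulli variables with means in $[\eps,1-\eps]$, and suppose that at least $m$ of the real numbers $a_i$ satisfy $|a_i|>a$. Then $\sum s_ia_i$ lies in any given interval of length $a$ with probability $O_\eps(m^{-1/2})$.
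\end{proposition}

\begin{proposition}[\cite{RV}, {\cite[Theorem 12.31]{FR}}]\label{prop.RIP}
Let $U$ be an $n\times n$ unitary matrix with entries of modulus at most $K/\sqrt n$. Delete each row independently with probability $\delta<1$. With probability $1-O_\delta(1/n)$, the remaining matrix annihilates no non-zero vector having at most $c_\delta n/(K^2\log^4n)$ non-zero entries, where $c_\delta>0$.
\end{proposition}
The theorem in \cite{FR} gives the restricted isometry property for rows sampled with replacement. Outside an exponentially unlikely event, the remaining rows can be coupled to contain $\lfloor(1-\delta)n/2\rfloor$ such samples.

For an operator $P$, let $P_{kl}\colon V_l\to V_k$ denote its blocks. Put $\eta=N^{-0.48}$.

\begin{lemma}\label{lem.conc}
Assume (H1). Let $P$ be the orthogonal projection onto the span of non-constant basis vectors chosen independently with any probabilities. With high probability $\|P_{kl}-\mathbb{E}P_{kl}\|_F\le\eta$ for all $k,l\in\Phi$. If all the probabilities equal $t$, then $\mathbb{E}P_{kk}=tI$ and $\mathbb{E}P_{kl}=0$ for $k\ne l$.
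\end{lemma}
\begin{proof}
For real unit vectors $e\in V_k$ and $e'\in V_l$ we have $e\cdot Pe'=\sum s_ia_i$, where $s_i$ are the Bernoulli selectors and $a_i=(v_i\cdot e)(v_i\cdot e')$. Here $\sum a_i=e\cdot e'$ and $\sum a_i^2\le2N^{-0.98}$. Apply Hoeffding's inequality and a union bound.
\end{proof}

\section{Reduction to two rank conditions}\label{sec.reduction}
In this section $L$ is the complexification of any real subspace of dimension $M\ge2$. A {\em plane} is a two-dimensional complex subspace. For $I\subset\Z_N$, let $r(I)$ be the rank of the map $x\mapsto\hat x|_I$ on $L$. Complex conjugation shows that $r(-I)=r(I)$. Consider the following statements.
\begin{itemize}
\item[(R1)] There is a non-zero $x_0\in L$ such that $\dim B(\ell,L)>M$ for every plane $\ell$ with $x_0\in\ell\subset L$.
\item[(R2)] If $I\cup I'=\Z_N$ and $r(I),r(I')<M$, then $r(I)+r(I')\ge M+3$.
\end{itemize}

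\begin{proposition}\label{prop.within}
If (R1) holds and $x\in L$ is generic, then the only $y\in L$ with $q(y)=q(x)$ are $\pm x$.
\end{proposition}
\begin{proof}
The planes $\ell\subset L$ with $\dim B(\ell,L)\le M$ form a closed subset of the Grassmannian. Their union is therefore closed, and it misses $x_0$. So a generic $x$ lies on none of them.

Let $X=\overline{q(L)}$. By generic smoothness \cite[Corollary III.10.7]{Har}, the map $q\colon L\to X$ is a submersion at every point of the fiber through a generic $x$. If $y$ is in this fiber, then $B(x,L)$ and $B(y,L)$ both equal the tangent space of $X$ at $q(x)$, which has dimension at most $M$. Hence $x$ and $y$ do not span a plane. Since $q(x)\neq0$, we get $y=\pm x$.
\end{proof}

\begin{proposition}\label{prop.between}
Assume (R1) and (R2). Let $L'$ be the complexification of any real subspace of dimension at most $M$. Then either $q(x)\notin q(L')$ for generic $x\in L$, or $L'=gL$ for some $g\in G$.
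\end{proposition}
\begin{proof}
By Proposition \ref{prop.within}, $X=\overline{q(L)}$ has dimension $M$ and $q\colon\Pro(L)\dashrightarrow\Pro(X)$ is birational. Suppose that the first alternative fails. Then $X\subset\overline{q(L')}$, so these varieties are equal and $\dim L'=M$.

Composing $q|_{L'}$ with the inverse of $q|_L$ gives a dominant map $\Pro(L')\dashrightarrow\Pro(L)$. Represent it by a map $\varphi\colon L'\to L$ whose coordinates are forms of degree $d\ge1$ with no common factor. Its Jacobian determinant $\Delta$ is a non-zero form of degree $M(d-1)$. We have
$$q\circ\varphi=(f_1/f_2)\,q$$
for coprime forms $f_1,f_2$ with $\deg f_1-\deg f_2=2d-2$. In particular $f_1$ divides every coordinate of $q\circ\varphi$.

Let $\theta$ be an irreducible factor of $f_1$, of multiplicity $m$. Let $w_k$ be the order along $\theta=0$ of the $k$-th Fourier coefficient of $\varphi$, and put $I_a=\{k\mid w_k\ge a\}$. Since $\theta$ does not divide all coordinates of $\varphi$, we have $r(I_a)<M$ for $a\ge1$. Since $w_k+w_{-k}\ge m$, we have $I_a\cup(-I_{m+1-a})=\Z_N$ for $1\le a\le m$. Summing (R2) over $a$ gives
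$$\sum_{a=1}^m r(I_a)\ge \frac{m(M+3)}2 .$$
Choose a basis of $L^*$ among the Fourier coefficients, greedily in decreasing order of $w_k$. The orders of the corresponding coordinates $\varphi_1,\dots,\varphi_M$ add up to at least $\sum_{a=1}^m r(I_a)$. The form $d\log\varphi_1\wedge\dots\wedge d\log\varphi_M$ has at most a simple pole along $\theta=0$. Thus $\Delta$ vanishes there to order at least $m(M+3)/2-1>mM/2$.

If $f_1$ were non-constant, summing over its factors would give
$$M(d-1)=\deg\Delta>\tfrac M2\deg f_1\ge M(d-1).$$
So $f_1$ is constant, $d=1$, and $f_2$ is constant. After scaling, $\varphi$ is a linear isomorphism with $q\circ\varphi=q$.

For generic real $y$, Proposition \ref{prop.within} gives $\overline{\varphi(y)}=\pm\varphi(y)$. The minus sign would make all entries of $q(y)$ non-positive, so $\varphi$ is real. Finally, $\|\varphi(y)_k\|=\|y_k\|$ for all real $y\in L'$. Hence $\varphi(y)_k\mapsto y_k$ is a well-defined linear isometry between subspaces of $V_k$. Extending these isometries gives $g$.
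\end{proof}

\section{Recovery on a fixed support -- proof of Theorem \ref{thm.main}(i)}\label{sec.planes}
We prove (R1) for $L_S$. Deleting measurements can only lower $\dim B(\ell,L)$, so in this section we keep only the coordinates in $\Phi$ and regard $B$ as taking values in $\C^\Phi$.

\subsection{Setup and notation}
Give the non-constant basis vectors independent uniform labels $u_i\in[0,1]$. With $t=N^{-0.05}$, define
$$S_0=\{i\mid u_i\le t\}\ \subset\ S=\{i\mid u_i\le p_i\}\ \subset\ S^+=\{i\mid u_i\le p_i+\eps/2\}.$$
Let $L_0$ and $L^+$ be the spans corresponding to $S_0$ and $S^+$, with orthogonal projections $P^0$ and $P^+$. By Lemma \ref{lem.conc}, \eqref{eq.density} and (H3) with $\delta=1-\eps/2$, the following hold with high probability.
\begin{itemize}
\item[(a)] $0<|S_0|\le2N^{0.95}$, $P^0_{kk}\succeq (t/2)I$, and $\|P^0_{kl}\|_F\le\eta$ for distinct $k,l\in\Phi$.
\item[(b)] $\tr P^+_{kk}\le1-\eps+2\eta$ for $k\in\Phi$.
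\item[(c)] Every non-zero vector of $L^+$ has at least $2\kappa N$ non-zero components.
\end{itemize}
We condition on sets $S_0,S^+$ with these properties. Put $\rho=\eps/4$ and $D=\lceil N^{0.15}\rceil$.

Fix a non-zero $x_0\in L_0$ which, for every $\Psi\subset\Phi$, maximizes the rank of $w\mapsto B(x_0,w)|_\Psi$ on $L^+$. A generic vector of $L_0$ does this, and the choice does not depend on $S$. For $S'\subset S^+$ write $T(S')=B(x_0,L_{S'})$.

\subsection{Expansion}
For $Y\subset\C^N$ and $\Psi\subset\Phi$, let $Y|_\Psi$ be the projection of $Y$ to the frequencies in $\Psi$.

\begin{lemma}\label{lem.schur}
For every subspace $\Omega\subset\C^\Phi$ there is a set $\Psi\subset\Phi$ such that $\Omega'=\Omega\cap\C^\Psi$ has the following properties.
\begin{enumerate}
\item $\dim\Omega-\dim\Omega'\le2\rho\,|\Phi\setminus\Psi|$.
\item If $Y\subset\C^N$ is a subspace and $\Omega'$ annihilates $B(Y,L_0)$, then $\dim Y|_\Psi\le D$.
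\end{enumerate}
\end{lemma}
\begin{proof}
Choose $\Psi$ to maximize $\dim(\Omega\cap\C^\Psi)-2\rho|\Psi|$. Comparison with $\Phi$ gives (1). For (2) we may assume $\Psi\neq\emptyset$. Comparison with $\Psi\setminus J$ shows that the projection of $\Omega'$ to any $J\subset\Psi$ has dimension at least $2\rho|J|$.

Let the columns of a matrix $W$, with rows indexed by $\Psi$, be a basis of $\Omega'$. For $z\in[0,\infty)^\Psi$ put
$$f(z)=\log\det\bigl(W^*\operatorname{diag}(e^{z})W\bigr)-\rho\sum_k z_k .$$
A basis of rows chosen greedily in decreasing order of $z_k$ has total weight at least $\int_0^\infty2\rho\,|\{k\mid z_k>s\}|\,ds=2\rho\sum z_k$. By the Cauchy--Binet formula, $f(z)-\rho\sum z_k$ is bounded below. So $f$ has a minimizer $z$, and there $\partial f/\partial z_k\ge0$. This says that the Hermitian projection $\Pi$ onto $e^{z/2}\Omega'$ has $\Pi_{kk}\ge\rho$ for all $k\in\Psi$.

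Let $\Gamma$ be the Hermitian projection onto $e^{-z/2}Y|_\Psi$, and let $b$ be its rank. For $\sigma\in\operatorname{im}\Pi$ and $y\in\operatorname{im}\Gamma$, the hypothesis says that $P^0\sum_k\sigma_ky_k=0$. Summing the squared norms of these vectors over orthonormal bases gives
$$0=\sum_{k,l\in\Psi}\Pi_{lk}\tr(P^0_{kl}\Gamma_{lk}).$$
By (a), the terms with $k=l$ add up to at least $\rho tb/2$. By Cauchy--Schwarz, the others add up to at most $\eta\|\Pi\|_F\|\Gamma\|_F\le\eta\sqrt{Nb}$ in modulus. Hence $b\le4N\eta^2/(\rho t)^2=4N^{0.14}/\rho^2\le D$.
\end{proof}

\begin{proposition}\label{prop.expand}
\phantom{.}
\begin{enumerate}
\item $\dim T(S')\ge|S'|-D$ for every $S'\subset S^+$.
\item If $Y\subset L^+$ is a subspace and $B(Y,L_0)$ has dimension at most $\sqrt N$ modulo $T(S^+)$, then $\dim Y\le D$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $T=T(S^+)$, and let $s$ be the dimension of $B(Y,L_0)$ modulo $T$. Apply Lemma \ref{lem.schur} to the annihilator $\Omega$ of $T+B(Y,L_0)$, and put $E=\Phi\setminus\Psi$. By part (1) of the lemma, $T+B(Y,L_0)$ meets $\C^E$ in dimension at least $(1-2\rho)|E|$.

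Let $K$ and $K_\Psi$ be the kernels on $L^+$ of $B(x_0,\cdot)$ and $B(x_0,\cdot)|_\Psi$. Then $K_\Psi/K\cong T\cap\C^E$, so
\begin{equation}\label{eq.lower}
\dim K_\Psi\ge\dim K+(1-2\rho)|E|-s .
\end{equation}

By Lemma \ref{lem.maxrank}, $B(K_\Psi,L_0)|_\Psi\subset T|_\Psi$. Hence $\Omega'$ annihilates $B(K_\Psi,L_0)$, and $\dim K_\Psi|_\Psi\le D$. Consider the space of vectors in $L^+$ that vanish on $\Psi$. If $|E|<\kappa N$, it is zero by (c). Otherwise, by (b), its dimension is at most
$$\sum_{k\notin\Psi}\tr P^+_{kk}\le(1-\eps+2\eta)|E|+O(N^{1-c})\le(1-3\rho)|E| .$$
In both cases $\dim K_\Psi\le D+(1-3\rho)|E|$. Together with \eqref{eq.lower} this gives
$$\dim K+\rho|E|\le D+s .$$
Taking $Y=0$ we get $\dim K\le D$, which proves (1). In the situation of (2) we get $|E|=O(\sqrt N)$. Then $Y\to Y|_\Psi$ is injective by (c), and $\dim Y|_\Psi\le D$ by Lemma \ref{lem.schur}.
\end{proof}

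\subsection{Leaving one index out}
\begin{proposition}\label{prop.loo}
With high probability the following holds. If $x_0\in\ell\subset L_S$ is a plane with $\dim B(\ell,L_S)\le|S|$, then there are non-zero vectors $\lambda_i\in\ell$, for $i\in S$, such that the vectors $B(\lambda_i,v_i)$ span a space of dimension at most $3N^{0.95}$.
\end{proposition}
\begin{proof}
Let $S_0\subset S'\subset S^+$. Call $y\in L^+$ {\em cheap} for $S'$ if $B(y,L_{S'})$ has dimension at most $D+1$ modulo $T(S')$. The span of $D+1$ independent cheap vectors would contradict Proposition \ref{prop.expand}(2), because $(D+1)^2\le\sqrt N$. So the cheap vectors span a space $Y(S')$ of dimension at most $D$. Consequently
$$T^*(S')=T(S')+B(Y(S'),L_{S'})$$
has dimension at most $|S'|+D(D+1)$. Let
$$J(S')=\{i\in S^+\setminus S'\mid B(x_0,v_i)\in T^*(S')\}.$$
Proposition \ref{prop.expand}(1), applied to $S'\cup J(S')$, gives $|J(S')|\le D(D+2)$.

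Given $S_0$ and $S^+$, the elements $i\in S^+\setminus S_0$ belong to $S$ independently, with odds $(p_i-t):\eps/2$. The event $i\in J(S\setminus\{i\})$ does not depend on whether $i\in S$. Therefore
$$\mathbb{E}\,\bigl|\{i\in S\setminus S_0\mid i\in J(S\setminus\{i\})\}\bigr|\le\frac2\eps\,\mathbb{E}|J(S)|=O(N^{0.3}).$$
By Markov's inequality and (a), with high probability the set
$$I=\{i\in S\setminus S_0\mid i\notin J(S\setminus\{i\})\}$$
satisfies $|S\setminus I|\le3N^{0.95}$.

Now let $\ell$ be as in the statement and let $i\in I$. The space $B(\ell,L_{S\setminus\{i\}})$ has dimension at most $|S|$. It contains $T(S\setminus\{i\})$, which has dimension at least $|S|-1-D$. So every vector of $\ell$ is cheap for $S\setminus\{i\}$, and hence $B(x_0,v_i)\notin B(\ell,L_{S\setminus\{i\}})$.

Choose a linear functional $\sigma_i$ on $B(\ell,L_S)$ which vanishes on $B(\ell,L_{S\setminus\{i\}})$ but not on $B(x_0,v_i)$. The $\sigma_i$ with $i\in I$ are independent, so their common kernel has dimension at most $|S\setminus I|$. For $i\in I$, choose a non-zero $\lambda_i\in\ell$ with $\sigma_i(B(\lambda_i,v_i))=0$. For $i\in S\setminus I$, choose any non-zero $\lambda_i\in\ell$. Every $B(\lambda_i,v_i)$ then lies in the common kernel.
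\end{proof}

\subsection{A lower bound on the rank}
\begin{lemma}\label{lem.rank}
Let $\ell\subset L^+$ be a plane, let $A'\subset A$ have at least $\eps N^{0.99}/2$ elements, and let $\lambda_i\in\ell$ be non-zero for $i\in A'$. Then the vectors $B(\lambda_i,v_i)$ span a space of dimension at least $N^{0.97-o(1)}$.
\end{lemma}
\begin{proof}
We first choose good coordinates on $\ell$. Identify $\ell$ with $\C^2$, and let $\beta_k$ be the $2\times2$ matrix of the projection of $\ell$ to frequency $k\in\Phi$. On Hermitian matrices $Q\succeq I$ consider
$$f(Q)=\frac{\kappa N}4\log\det Q-\sum_{\beta_k\ne0}\log\tr(\beta_kQ\beta_k^*).$$
By (c) and compactness, there is $a>0$ such that every unit vector $z$ has $\|\beta_kz\|\ge a$ for at least $\kappa N$ values of $k\in\Phi$. Hence $f(Q)+\frac{\kappa N}2\log\|Q\|$ is bounded above, and $f$ has a maximizer $Q$.

Put $R_k=\beta_kQ^{1/2}/\|\beta_kQ^{1/2}\|_F$, with $R_k=0$ if $\beta_k=0$. The derivative of $f$ in the direction $Q^{1/2}zz^*Q^{1/2}$ is non-positive, which means that
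\begin{equation}\label{eq.iso}
\sum_{k\in\Phi}\|R_kz\|^2\ge\frac{\kappa N}4\|z\|^2\qquad\text{for all }z\in\C^2 .
\end{equation}

Scale $\lambda_i$ so that $\lambda_i=Q^{1/2}z_i$ with $\|z_i\|=1$. Write $v_{ik}$ for the component of $v_i$ in $V_k$. The dimension we want is the rank of the matrix $Z_{ik}=v_{ik}\cdot R_kz_i$. The $v_i$ are orthonormal, and for $b=1,2$ the $b$-th columns of the $R_k$ are orthogonal vectors of norm at most one in $\C^N$. Expanding in the two coordinates of $z_i$ therefore gives $\|Z\|\le2$, so $\rank Z\ge\|Z\|_F^2/4$.

Let $e_{ik}\in V_k$ be the real unit vector with phase $\phi_i(k)$, so that $v_{ik}=\sqrt2\,|\hat v_i(k)|\,e_{ik}$. Put $C_{ik}=2e_{ik}e_{ik}^T-I$. Then
\begin{equation}\label{eq.split}
2\sum_{i,k}|e_{ik}\cdot R_kz_i|^2=\sum_{i,k}\|R_kz_i\|^2+\sum_{i,k}(R_kz_i)^*C_{ik}R_kz_i .
\end{equation}
By \eqref{eq.iso}, the first sum on the right is at least $\kappa N|A'|/4$.

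For the second, note that $\tr(C_{ik}C_{jk})=2\cos2(\phi_i(k)-\phi_j(k))$. So (H2) gives, for any scalars $|y_i|\le1$,
$$\sum_{k\in\Phi}\Bigl\|\sum_{i\in A'}y_iC_{ik}\Bigr\|_F^2\le N|A'|+O(N^{1-c}|A'|^2)=O(N^{1-c}|A'|^2).$$
Take for $y_i$ each of the four entries of $z_iz_i^*$ and apply Cauchy--Schwarz in $k$. This bounds the second sum in \eqref{eq.split} by $O(N^{1-c/2}|A'|)$.

The pairs with $|\hat v_i(k)|<N^{-0.51}$ contribute $O(N^{1-c}|A'|)$ to the left side of \eqref{eq.split}. Since $\kappa=N^{-o(1)}$, we conclude that $\|Z\|_F^2\ge N^{-1.02}\kappa N|A'|/5\ge N^{0.97-o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}(i)]
With high probability $A'=A\cap S$ has at least $\eps N^{0.99}/2$ elements. By Proposition \ref{prop.loo} and Lemma \ref{lem.rank}, no plane $x_0\in\ell\subset L_S$ then has $\dim B(\ell,L_S)\le|S|$. So (R1) holds, and Proposition \ref{prop.within} applies. The real points of $L_S$ are Zariski dense, so its conclusion holds for generic real $x$.
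\end{proof}

\section{Recovery of the support -- proof of Theorem \ref{thm.main}(ii)}\label{sec.supports}

\begin{proposition}\label{prop.conn}
With high probability $L_S$ satisfies (R2).
\end{proposition}
\begin{proof}
In the Fourier basis, the projection onto $L_S$ has entries
$$\hat P(k,l)=\sum_{i\in S}\hat v_i(k)\overline{\hat v_i(l)},\qquad k,l\in\Z_N .$$
By (H2), for all but $O(N^{2-c})$ pairs $(k,l)$, at least half of the indices $i\in A$ have $|\hat v_i(k)\hat v_i(l)|\ge N^{-1.02}$. For such a pair apply Proposition \ref{prop.LO} to the real or the imaginary part. It shows that $|\hat P(k,l)|<N^{-0.8}$ has probability $O(N^{0.22-0.495})$. By Markov's inequality, with high probability $|\hat P(k,l)|\ge N^{-0.8}$ for all but $O(N^{2-c})$ pairs.

Let $I,I'$ be as in (R2), with $M=|S|$. Each of their complements contains the Fourier support of a non-zero vector of $L_S$. By (c), both $I$ and $I^c$ have at least $2\kappa N$ elements.

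The vectors of $L_S$ with Fourier support in $I$, and those with Fourier support in $I^c$, form two orthogonal subspaces. Their sum has codimension $m=r(I)+r(I^c)-M$ in $L_S$. The projections onto these two subspaces have no entries in $I\times I^c$. So the $I\times I^c$ block of $\hat P$ is a block of a projection of rank $m$, and
$$m\ge\sum_{k\in I,\ l\notin I}|\hat P(k,l)|^2\ge\bigl(4\kappa^2N^2-O(N^{2-c})\bigr)N^{-1.6}\ge3 .$$
Since $I^c\subset I'$, this proves (R2).
\end{proof}

\begin{proposition}\label{prop.symmetry}
Assume (H1) and let $S$ be a random support. With high probability, every $g\in G$ that maps $L_S$ onto some $L_{S'}$ maps all but $2N^{1-c/2}$ basis vectors to basis vectors, up to sign.
\end{proposition}
\begin{proof}
We show that at most $N^{1-c/2}$ of the exceptions lie in $S$. We will not use \eqref{eq.density}, so the same argument applies to the complement of $S$ among the non-constant basis vectors. A constant vector is preserved up to sign by every $g\in G$.

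Define the labels $u_i$ and the set $S^+$ as in Section \ref{sec.planes}. Let $\FF=\bigoplus_k\operatorname{End}_\R(V_k)$, with the Frobenius norm. For a set $J$ of indices put
$$\FF(J)=\{f\in\FF\mid fv_j\in L^+\text{ for all }j\in J\}.$$
Let $\FF_\Phi(J)$ be the subspace of operators that vanish outside the frequencies in $\Phi$. It has codimension $O(N^{1-c})$ in $\FF(J)$. If $gL_S=L_{S'}$, then $g^{-1}\in\FF(J)$ for every $J\subset S'$.

{\em Step 1: with high probability, for every such $g$ there is $J\subset S'$ with $|J|\le N^{0.03}$ and $\dim\FF_\Phi(J)\le N^{0.1}$.}

Let $P$ and $Q$ be the projections onto the spans of the basis vectors with $u_i\le\eps/2$ and with $u_i>1-\eps/2$, respectively. The first span lies in $L_S$ and the second is orthogonal to $L^+$. Assume that $P$ and $Q$ satisfy Lemma \ref{lem.conc}. For $h\in\FF$ supported on $\Phi$,
$$\|QhP\|_F^2=\sum_{k,l\in\Phi}\tr(h_k^TQ_{kl}h_lP_{lk}).$$
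The terms with $k=l$ add up to at least $\eps^2\|h\|_F^2/5$. The others define a quadratic form in $h$ whose matrix has Frobenius norm at most $N\eta^2=N^{0.04}$.

Suppose $d=\dim\FF_\Phi(J)>N^{0.1}$, and let $f$ run over an orthonormal basis of $\FF_\Phi(J)$. The operators $h=fg$ are also orthonormal, so
$$\sum_{j\in S'}\sum_f\|Qfv_j\|^2\ge\sum_f\|QfgP\|_F^2\ge\frac{\eps^2d}5-N^{0.04}\sqrt d\ge\frac{\eps^2d}{10}.$$
Hence for some $j\in S'$ the map $f\mapsto Qfv_j$ on $\FF_\Phi(J)$ has squared Frobenius norm at least $\eps^2d/(10N)$. Its squared operator norm is at most $2N^{-0.98}$ by (H1), so its rank is at least $\eps^2dN^{-0.02}/20$. Its kernel contains $\FF_\Phi(J\cup\{j\})$. Starting from $J=\emptyset$ and adding such indices, we finish in $O(N^{0.02}\log N)$ steps.

{\em Step 2: counting.} Condition on $S^+$. The spaces $\FF(J)$ do not depend on $S$. Consider those $J$ that satisfy the two bounds of Step 1. On a space of dimension $d$, a family of $N^2$ linear forms has at most $(N^2+1)^d$ zero patterns, since the forms vanishing at a point are determined by a basis chosen among them. So the matrices $(v_i\cdot g^{-1}v_j)_{i,j}$, with $g^{-1}$ in any of these spaces, have at most $\exp(O(N^{1-c}\log N))$ zero patterns in all.

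Fix a pattern, and view its non-zero entries as a bipartite graph between rows and columns. The connected components partition the rows into classes. If $\{i\}$ is a class, then $gv_i=\pm v_j$ for some $j$. If $gL_S=L_{S'}$, then $S$ is a union of classes.

Each element of $S^+$ lies in $S$ independently, with probability in $[\eps/2,1-\eps/2]$. A class of size at least two which meets $S^+$ in $m$ elements is therefore contained in $S$ or disjoint from $S$ with probability at most $(1-\eps/2)^{m/2}$. (When $m=1$ it must be disjoint from $S$.) If such classes contain more than $N^{1-c/2}$ elements of $S^+$, then $S$ is a union of classes with probability at most $\exp(-\eps N^{1-c/2}/4)$. A union bound over the patterns completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}(ii)]
With high probability $L_S$ satisfies (R1), (R2) and the conclusion of Proposition \ref{prop.symmetry}. Apply Proposition \ref{prop.between} to the finitely many $L_{S'}$ with $|S'|=|S|$. For generic $x\in L_S$, a vector $y\in L_{S'}$ with $q(y)=q(x)$ can exist only if $L_{S'}=gL_S$ for some $g\in G$. Then $g^{-1}y=\pm x$ by part (i). Replace $g$ by $-g$ if necessary, and apply Proposition \ref{prop.symmetry}.
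\end{proof}

\section{Wavelets and other examples -- proof of Theorem \ref{thm.wavelet}}\label{sec.wavelets}
\subsection{Setup and notation}
We recall the Daubechies filters from \cite[Chapter 6]{Dau}. The low-pass filter $h_0,\dots,h_{2\nu-1}$ has symbol $\sqrt2\,m_0(\xi)$, where
$$|m_0(\xi)|^2=\cos^{2\nu}(\xi/2)\sum_{a=0}^{\nu-1}\binom{\nu-1+a}{a}\sin^{2a}(\xi/2).$$
The sum lies between $1$ and $4^{\nu-1}$. The polynomial $\sum h_az^a$ has $\nu$ roots at $-1$, and its other $\nu-1$ roots lie strictly on one side of the unit circle. Hence $|h_0|\ne|h_{2\nu-1}|$ unless $\nu=1$, which is the Haar case. The high-pass filter is $(-1)^ah_{2\nu-1-a}$. Its symbol $\sqrt2\,m_1$ satisfies $|m_1(\xi)|=|m_0(\xi+\pi)|\le1$.

For $N=2^J$, the basis consists of a constant vector and, at each level $0\le j<J$, the $2^j$ translates of a wavelet by multiples of $N/2^j$. With $r=J-1-j$ and $\xi=2\pi k/N$, a wavelet $v$ of level $j$ satisfies
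\begin{equation}\label{eq.wavelet}
|\hat v(k)|=N^{-1/2}\,2^{(r+1)/2}\,|m_1(2^r\xi)|\prod_{l=0}^{r-1}|m_0(2^l\xi)| .
\end{equation}

\subsection{Diffuse bases}
\begin{proposition}\label{prop.examples}
The following orthonormal bases are diffuse.
\begin{enumerate}
\item Any basis satisfying (H2) and $\max_{i,k}|\hat v_i(k)|\le N^{-1/2+o(1)}$.
\item Any basis consisting of translates of finitely many fixed, finitely supported sequences. This includes the standard basis and block transforms of fixed block length.
\item The Daubechies bases.
\end{enumerate}
\end{proposition}
\begin{proof}
(1) Condition (H1) is clear. Condition (H3) is Proposition \ref{prop.RIP} for the matrix taking $\hat x$ to the coefficients of $x$, with $\kappa=1/(K^2\log^5N)$.

(2) Here $\max|\hat v_i(k)|=O(N^{-1/2})$. For (H2), take a positive proportion of the basis consisting of translates of one sequence, with shifts in an arc of length less than $N/2$. The symbol of this sequence is a fixed non-zero trigonometric polynomial. Its zeros have finite order, so for small $c$ it is at least $N^{-0.01}$ in modulus outside $O(N^{1-c})$ frequencies. For two different shifts $s,s'$ in the arc, $\sum_{k\in\Z_N}\cos(4\pi k(s-s')/N)=0$.

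(3) Take $c=1/(100\nu)$ and $\Phi=\{k\mid N^{1-c}\le k<N/2\}$, so that $\sin(\xi/2)\ge2N^{-c}$ on $\Phi$. Since $\prod_{l<r}|\cos(2^l\xi/2)|\le2^{-r}/\sin(\xi/2)$, formula \eqref{eq.wavelet} gives
$$|\hat v(k)|\le N^{-1/2}\,2^{(r+1)/2}\,2^{(\nu-1)r}\,2^{-\nu r}\sin^{-\nu}(\xi/2)\le N^{-0.49}.$$
This is (H1). At the finest level, $|\hat v(k)|\ge N^{-1/2}\sin^\nu(\xi/2)\ge N^{-0.51}$ on $\Phi$, and (H2) follows as in (2).

For (H3) take $\kappa=\log^{-5}N$. Suppose that a non-zero $x\in L_S$ has fewer than $4\kappa N$ non-zero Fourier coefficients. Let $j$ be the finest level at which its coefficient sequence $d\in\C^{2^j}$ is non-zero. Then $x$ is a combination of the scaling functions of level $j+1$, with coefficients $a\in\C^{2^{j+1}}$. Up to a constant,
$$\hat x(k)=\hat a(k\bmod2^{j+1})\prod_{l<r}m_0(2^l\xi).$$
The product can vanish only when $2^{j+1}$ divides $k$, and $\hat a(0)=0$ because $x$ has mean zero. So $\hat a$ and $\hat x$ have the same proportion of non-zero entries.

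The sequence $d$ is obtained from $a$ by convolution and decimation. Thus $\hat d$ has fewer than $8\kappa2^j$ non-zero entries, and in particular $2^j>1/(8\kappa)$. But $d$ vanishes outside $S$. By Proposition \ref{prop.RIP} for the Fourier matrix of size $2^j$, such a $d$ exists with probability $O(2^{-j})$. The sum over the possible $j$ is $O(\kappa)$.
\end{proof}

\subsection{Near-symmetries}
\begin{proof}[Proof of Theorem \ref{thm.wavelet}]
By Theorem \ref{thm.main} and Proposition \ref{prop.examples}, it remains to identify those $g\in G$ which map all but $o(N)$ basis vectors to basis vectors up to sign.

For the standard basis, $ge_s=\pm e_{\tau(s)}$ for most $s$. The component in $V_0$ shows that the sign is constant. The component in $V_1$ shows that $\tau(s)=a+s$ or $\tau(s)=a-s$ for a fixed $a$. The components of two consecutive $e_s$ span every $V_k$. So $g$ is a shift or a reflection, up to sign.

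For wavelets, let $\psi_s$, with $s$ even, be the translates of the finest wavelet $\psi$. By \eqref{eq.wavelet}, only level $J-1$ has a component at frequency $N/2$, and only levels $J-1$ and $J-2$ have one at frequency $N/4$. So $g$ maps most wavelets of each of these two levels to wavelets of the same level, up to sign. Fix a wavelet $\psi'$ of level $J-2$ such that $\pm g\psi'$ is a translate of $\psi'$.

Write $g\psi_s=\pm\psi_{\tau(s)}$ for most $s$. The component in $V_{N/2}$ shows that the sign is constant, and we may assume that it is $+$. The component in $V_1$ shows that $\tau(s)=a+s$ or $\tau(s)=a-s$. The components of $\psi_s$ and $\psi_{s+2}$ span $V_k$ for $k\ne0,N/4$, so these relations determine $g$ at all such frequencies. We will use twice that a vector of $V_{N/4}$ with a bounded number of non-zero entries is zero.

Suppose $\tau(s)=a-s$, and write $\tilde f(n)=f(-n)$. Then $\tilde\psi*g\psi'$ and the shift of $\psi*\tilde\psi'$ by $a$ agree at all frequencies except possibly $N/4$. Both have bounded support, so they are equal. The first and last entries of $\psi$ have moduli $|h_{2\nu-1}|$ and $|h_0|$, while those of $\psi'$ both have modulus $|h_0h_{2\nu-1}|$. Comparing the first entries of the two convolutions gives $|h_0|=|h_{2\nu-1}|$. Hence $\nu=1$, and $\psi$ is antisymmetric.

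In either case there is a shift or signed reflection $\gamma$ such that $\gamma^{-1}g$ fixes most $\psi_s$. It is then the identity on $V_k$ for $k\ne0,N/4$. The vector $\gamma^{-1}g\psi'-\psi'$ lies in $V_{N/4}$ and has bounded support, so it vanishes. Within each of the two finest levels, the components in $V_{N/4}$ are parallel. Since $\V$ is a basis, the components of $\psi$ and $\psi'$ span $V_{N/4}$. Thus $g=\gamma$ on all vectors of mean zero, and in particular on $L_S$.
\end{proof}

\section{Future directions}
The results of this paper are asymptotic, and we have not optimized the exponents in Definition \ref{def.diffuse}. They give neither a reconstruction algorithm nor a bound on the sensitivity to noise. They also concern generic coefficients only, whereas \cite{ES} recovers every vector of sparsity up to $\sim\! N/4$ in a generic basis. Finding natural bases with that stronger property remains a separate problem.

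Sections \ref{sec.reduction}--\ref{sec.supports} do not use that the group is cyclic. Theorem \ref{thm.main} therefore holds for diffuse bases on three-dimensional periodic grids as well, with $\Phi$ a set of pairs of conjugate non-real characters. It would be interesting to extend it to the second moment in cryo-EM, where the planes $V_k$ are replaced by large isotypic components and wavelet sparsity is already in use \cite{BKKMS}.

\begin{thebibliography}{99}

\bibitem{ABDE} T.~Amir, T.~Bendory, N.~Dym, and D.~Edidin. The stability of generalized phase retrieval problem over compact groups. {\em Appl. Comput. Harmon. Anal.}, 82:101838, 2026.

\bibitem{BDWY} B.~Barak, Z.~Dvir, A.~Wigderson, and A.~Yehudayoff. Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes. In {\em Proc. 43rd ACM STOC}, 2011.

\bibitem{Bar} F.~Barthe. On a reverse form of the Brascamp--Lieb inequality. {\em Invent. Math.}, 134:335--361, 1998.

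\bibitem{BDES1} T.~Bendory, N.~Dym, D.~Edidin, and A.~Suresh. Phase retrieval with semi-algebraic and ReLU neural network priors. arXiv:2311.08833.

\bibitem{BDES2} T.~Bendory, N.~Dym, D.~Edidin, and A.~Suresh. A transversality theorem for semi-algebraic sets with application to signal recovery from the second moment and cryo-EM. arXiv:2405.04354.

\bibitem{BE} T.~Bendory and D.~Edidin. Toward a mathematical theory of the crystallographic phase retrieval problem. {\em SIAM J. Math. Data Sci.}, 2(3):809--839, 2020.

\bibitem{BKKMS} T.~Bendory, Y.~Khoo, J.~Kileel, O.~Mickelin, and A.~Singer. Autocorrelation analysis for cryo-EM with sparsity constraints: improved sample complexity and projection-based algorithms. {\em Proc. Natl. Acad. Sci. USA}, 120, 2023.

\bibitem{CR} E.~Cand\`es and J.~Romberg. Sparsity and incoherence in compressive sampling. {\em Inverse Problems}, 23:969--985, 2007.

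\bibitem{Con} R.~Connelly. Generic global rigidity. {\em Discrete Comput. Geom.}, 33:549--563, 2005.

\bibitem{Dau} I.~Daubechies. {\em Ten Lectures on Wavelets}. SIAM, 1992.

\bibitem{ES} D.~Edidin and A.~Suresh. The generic crystallographic phase retrieval problem. arXiv:2307.06835.

\bibitem{Fla} H.~Flanders. On spaces of linear transformations with bounded rank. {\em J. London Math. Soc.}, 37:10--16, 1962.

\bibitem{For} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. {\em J. Comput. System Sci.}, 65:612--625, 2002.

\bibitem{FR} S.~Foucart and H.~Rauhut. {\em A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.

\bibitem{GR} S.~Ghosh and P.~Rigollet. Sparse multi-reference alignment: phase retrieval, uniform uncertainty principles and the beltway problem. arXiv:2106.12996.

\bibitem{GHT} S.~Gortler, A.~Healy, and D.~Thurston. Characterizing generic global rigidity. {\em Amer. J. Math.}, 132:897--939, 2010.

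\bibitem{GTT} S.~Gortler, L.~Theran, and D.~Thurston. Generic unlabeled global rigidity. {\em Forum Math. Sigma}, 7:e21, 2019.

\bibitem{Har} R.~Hartshorne. {\em Algebraic Geometry}. Springer, 1977.

\bibitem{KW} D.~Kleitman and K.~Winston. On the number of graphs without 4-cycles. {\em Discrete Math.}, 41:167--172, 1982.

\bibitem{KSC} J.~Koll\'ar, K.~Smith, and A.~Corti. {\em Rational and Nearly Rational Varieties}. Cambridge University Press, 2004.

\bibitem{Rog} B.~A. Rogozin. An estimate for concentration functions. {\em Theory Probab. Appl.}, 6:94--97, 1961.

\bibitem{RV} M.~Rudelson and R.~Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. {\em Comm. Pure Appl. Math.}, 61:1025--1045, 2008.

\bibitem{ZZ} R.~Zhang and H.~Zhang. Stability of sparse crystallographic phase retrieval. arXiv:2611.40405.

\end{thebibliography}
\end{document}
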